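# The Sensitivity Floor Beyond Quasigroups: Huge Groups and Doubly Exponentially Small Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Huh, Horesh and Jeong measure the algebraic complexity of a binary operation on $n$ symbols by the infimal sensitivity of an exact matrix factorization. They prove that it is at least $3n^2$, that every operation attaining this floor is realized in a finite group, and that every other operation misses the floor by a positive gap. They ask how small the group can be made.

We construct floor-attaining operations for which every realizing group has order at least $2^{n^{4-o(1)}}$. Under the generalized Riemann hypothesis (GRH), order $2^{O(n^{9/2}\log n)}$ always suffices. We also construct operations whose gap is positive but at most $2^{-2^{n^{2-o(1)}}}$. Both families use only $n^{o(1)}$ output symbols. Among such operations the exponent $2$ is optimal, and so is the exponent $4$ under GRH. Finally, deciding floor attainment is complete for the existential theory of the reals. All three results come from one encoding of matrix equations into operation tables.

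## 1 Introduction

The factorization model of Huh (2025) learns an operation table by assigning a matrix to each symbol, and its sensitivity objective prefers groups. Huh, Horesh and Jeong (2025), henceforth HHJ, explain this preference: a quasigroup attains the floor $3n^2$ exactly when it is isotopic to a group. For quasigroups, the floor thus certifies a group of order $n$, and attainment can be tested in polynomial time.

For arbitrary operations, HHJ prove three qualitative results. Attainment is equivalent to the existence of certain unitary matrices. It implies a realization in some finite group, by Malcev's theorem. Non-attainment implies a gap $\varepsilon_n>0$, by compactness. They bound neither the group nor the gap, and they pose the size of the group as an open question. We show how far each of these results can be strengthened.

### 1.1 Background: Group Embedding vs. Floor Attainment

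**Embedding tables in groups.** Some partial Latin squares embed only in infinite groups (Hirsch and Jackson, 2012; Dietrich and Wanless, 2017). Floor attainment is much more restrictive than embeddability, since it requires orthonormal unitaries in the prescribed dimension $n$. Short presentations of huge finite simple groups (Guralnick et al., 2008) do not give our bound either. For large $n$, a nonabelian finite simple subgroup of $\mathrm U(n)$ has order at most $(n+1)!$ (Collins, 2007).

**Universality.** Encoding polynomial equations in geometric objects goes back to von Staudt and Mnëv (1988). Kapovich and Millson (1998) do so for representation varieties. Slofstra (2020) encodes presentations in nonlocal games, and Slofstra and Vidick (2018) study dimension against error in that setting. Here the encoding must also give exact orthogonality while losing almost nothing in dimension.

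**Borrowed tools.** We adapt short presentations of symmetric groups (Guralnick et al., 2008; Bray et al., 2011) and the averaging of unitaries of Childs and Wiebe (2012). We use the construction of Behrend (1946) and Ruzsa and Szemerédi (1978) to extract many independent scalar products from one matrix product, as in work on fast matrix multiplication. Our upper bounds rely on quantifier elimination and on the reduction modulo primes of Koiran (1996) and Bürgisser (2000).

### 1.2 Our Contributions

Let $t\le n$ be the number of outputs that an operation uses.

- **Universality of the Floor (Sections 3 and 4):** Matrix equations can be encoded in operation tables. Consequently, floor attainment is $\exists\mathbb R$-complete, and in particular NP-hard (Theorem 7).
- **A Doubly Exponentially Small Gap (Section 5):** A positive gap can be as small as $2^{-2^{n^{2-o(1)}}}$ with $t=n^{o(1)}$. It is always at least $2^{-2^{O(tn^2)}}$ (Theorem 9).
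- **The Size of Finite-Group Realizations (Section 6):** A floor-attaining operation with $t=n^{o(1)}$ can require a group of order $2^{n^{4-o(1)}}$. Under GRH, order $2^{O(\sqrt t\,n^4\log n)}$ suffices (Theorem 11).

## 2 Theoretical Framework

### 2.1 Modeling Framework

**Notations.** Logarithms are base two, and $[x,y]=xyx^{-1}y^{-1}$. The trace is normalized so that $\operatorname{Tr}I=1$. We put $\langle X,Y\rangle=\operatorname{Tr}(X^\dagger Y)$ and $\|X\|^2=\langle X,X\rangle$, and write $\|X\|_{\rm op}$ for the operator norm. The constants $c_i$ and all implied constants are absolute.

Let $\circ$ be an operation on a set $Q$ of size $n$, with tensor $\delta_{abc}=\mathbb I_{\{a\circ b=c\}}$. An exact factorization consists of matrices $A_a,B_b,C_c\in\mathbb C^{n\times n}$ with $\operatorname{Tr}(A_aB_bC_c)=\delta_{abc}$ for all $a,b,c$. Its sensitivity is
$$\mathcal H=\sum_{a\circ b=c}\big(\|A_aB_b\|^2+\|B_bC_c\|^2+\|C_cA_a\|^2\big).$$
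We write $\operatorname{gap}(\delta)=\inf\mathcal H-3n^2$, with the infimum over exact factorizations.

A *realization* of $\delta$ in a group $G$ consists of maps $\alpha,\beta:Q\to G$ and an injection $\gamma$ from the used outputs to $G$ such that $\alpha(a)\beta(b)=\gamma(a\circ b)$. Equivalently, the *reduced table*, in which identical rows and identical columns are merged, is a subtable of $G$. Let $g(\delta)$ be the least order of such a group.

We use three results of HHJ.

- **(H1)** In an exact factorization, each summand of $\mathcal H$ is at least $3$.
- **(H2)** The floor is attained if and only if $\delta$ has a realization in $\mathrm U(n)$ in which the values of $\gamma$ are orthonormal. The reduced table is then cancellative.
- **(H3)** The floor is attained if and only if $\operatorname{gap}(\delta)=0$.

### 2.2 Formal Definitions

**Definition 1 (Marked Presentation).** A marked presentation $(\Gamma,w)$ is a finite group presentation with a distinguished generator $w$. Its *length* is the number of generators plus the total length of the relators. An *$\eta$-model* of dimension $M$ assigns matrices $\pi(x)\in\mathrm U(M)$ to the generators so that $\|\pi(r)-I\|_{\rm op}\le\eta$ for every relator $r$, and $\pi(w)$ is an involution of trace zero.

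We freely add generators that name products of earlier ones. A power $x^j$ then costs length $O(\log j)$.

**Definition 2 (Unitary System).** Let $m\ge2$ be a power of two. The *basic constants* of width $m$ are $-I$, the cyclic shift $Se_x=e_{x+1}$, and the diagonal matrices $Z_je_x=(-1)^{\text{bit }j\text{ of }x}e_x$, where $0\le x<m$. A *unitary system* of size $k\ge2$ has at most $k$ unknowns $U_1,U_2,\dots$ and at most $k$ equations of the forms
$$U_a=K,\qquad U_aU_b=U_c,\qquad U_{a_1}+\dots+U_{a_8}=0.$$
Here $K$ is a basic constant, and the indices within an equation are distinct.

**Definition 3 (Solutions).** An *$\eta$-solution* consists of matrices in $\mathrm U(m)$ that satisfy the product equations within $\eta$ in operator norm and the others exactly. An *amplified solution* over a field $\mathbb K$ is an exact solution in $\mathrm{GL}(\mathbb K^m\otimes\mathbb K^h)$, for some $h\ge1$, with each $K$ replaced by $K\otimes I_h$. Throughout, $\mathbb K$ is algebraically closed and of characteristic other than two.

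## 3 From Presentations to Operation Tables

We turn generators into rows and relators into paths of columns. A grading supplies the orthogonality required by (H2). It also lets the output matrices absorb errors in the relators exactly.

**Lemma 1 (Table Encoding).** *Given $(\Gamma,w)$ of length $\ell\ge2$ and $n\ge\ell^{c_1}$, one can construct, in time polynomial in $n$, an operation $\delta$ of order $n$ with $O(\ell^2)$ outputs such that:*

*(a) Every realization of $\delta$ in $G$ yields a homomorphism $\phi:\Gamma\to G$ with $\phi(w)\ne1$.*

*(b) If there is an $\eta$-model of dimension $M$, with $\eta\le1$ and $n\ge M\ell^{c_1}$, then $\operatorname{gap}(\delta)\le n^2\eta^2$.*

*Proof.* **Rows and columns.** Add a generator $f$, and call $[w,f]$ the *test word*. Rewrite every generator $x$, including $f$, as a commutator $[x',x'']$ of two new letters. Let $\Sigma$ be the set of letters. The rows are $\Sigma\cup\{1,u,v\}$, where $1,u,v$ are new symbols.

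Let $r=s_L\cdots s_1$, with $s_j\in\Sigma^{\pm1}$, be a rewritten relator or the rewritten test word. Give it a path whose successive steps are labeled
$$u^{-2},\ v^{-2},\ u^2,\ s_1,\ u^2,\ s_2,\ \dots,\ u^2,\ s_L,\ u^2,\ v^2,\ u^{-2L},$$
where a power stands for that many single steps. For each $q\in\{u,v\}$ and each row $p\notin\{1,q\}$, also take a closed cycle labeled $p,q,p^{-1},q^{-1}$. The columns are the $O(\ell)$ vertices of these disjoint paths and cycles.

**Grades.** Take a free abelian group with one basis vector for each row other than $1$, and one for each path or cycle. Let $\deg p$ be the vector of row $p$, with $\deg1=0$. The degree of a column is the vector of its path or cycle plus the signed degrees of the steps leading to it. The *grade* of a cell $(p,y)$ is $\deg p+\deg y$.

All exponent sums vanish, so the two ends of a path have equal degree. In the $(u,v)$-coordinates, a path runs once around the rectangle $[0,2L+2]\times[0,2]$, starting and ending at $(2,2)$. Its step $s_j$ occurs at $(2j,0)$.

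Suppose that $(p,y)$ and $(p',y')$ have equal grade. Then $y,y'$ lie on the same path or cycle, and their $(u,v)$-coordinates differ by at most one each. There are two possibilities.

1. They are joined by a subpath with at most one step from $\Sigma^{\pm1}$.
2. One is among the first two columns of a path, and the other is among the last two.

In case 2 we call the grade *split*. A split grade occurs only in those four columns.

Assign one output to each grade, with one exception: a split grade of the test path gets two outputs, one for each end. Duplicate rows and columns to reach order $n$. This defines $\delta$.

**Proof of (a).** Put $\phi(p)=\alpha(1)^{-1}\alpha(p)$. If a step from $y$ to $y'$ has label $p$, then the cells $(p,y)$ and $(1,y')$ share an output. Hence $\beta(y')=\phi(p)\beta(y)$. Steps labeled $p^{-1}$ are the reverse.

The cycles show that $\phi(u)$ and $\phi(v)$ commute with every $\phi(p)$. On the path of $r$ we therefore get $\beta(y_{\rm end})=\phi(r)\beta(y_{\rm start})$. The cells $(1,y_{\rm start})$ and $(1,y_{\rm end})$ share an output for a relator, but not for the test word. So $x\mapsto[\phi(x'),\phi(x'')]$ satisfies every relator and does not kill $[w,f]$. In particular, it does not kill $w$.

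**Proof of (b).** Let $\pi$ be the model; we choose $\pi(f)$ below. Each $\pi(x)\oplus\overline{\pi(x)}$ is unitarily conjugate to $\Lambda\oplus\Lambda^{-1}$ with $\Lambda$ diagonal. This is the commutator of $\Lambda\oplus I$ with the swap of the summands. So we can assign unitaries $\rho$ to the letters with $\rho([x',x''])=\pi(x)\oplus\overline{\pi(x)}$.

Put $\rho(1)=\rho(u)=\rho(v)=I$. For a column $y$, let $\rho(y)$ be the product of the steps leading to it, with later steps on the left.

In case 1 we have $\rho(p)\rho(y)=\rho(p')\rho(y')$. Indeed, if the subpath has no letter, then $\rho(y)=\rho(y')$, and equality of grades gives $\rho(p)=\rho(p')$. If it crosses $s\in\Sigma$ forwards from $y$ to $y'$, then $\rho(y')=\rho(s)\rho(y)$, and equality of grades gives $p=s$ and $p'\notin\Sigma$. In case 2 the two products are $\rho(p)$ and $\rho(p)\rho(r)$.

There are $O(\ell^2)$ grades. By a union bound, some integer linear functional $\lambda$ with coefficients $O(\ell^4)$ is injective on them. Its values on grades differ by less than some $h_0$ with $2\le h_0=O(\ell^5)$. For large $c_1$ we can write $n=2Mh+h'$ with $h\ge h_0$ and $h_0\le h'<h_0+2M$. Then $h'\le2Mh$.

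Let $\Omega_h$ be the diagonal matrix of all $h$-th roots of unity, and set
$$A_p=\big(\rho(p)\otimes\Omega_h^{\lambda(\deg p)}\big)\oplus\Omega_{h'}^{\lambda(\deg p)}.$$
Define $B_y$ by the same formula. Products $A_pB_y$ of different grades are orthogonal. An unsplit grade has a single product. A split grade on the path of $r$ has products $P_-,P_+$ with
$$\tau:=\langle P_-,P_+\rangle=\frac{2Mh\operatorname{Re}\operatorname{Tr}\pi(r)+h'}{n}.$$

As $\pi(f)$ ranges over the connected group $\mathrm U(M)$, the number $\operatorname{Re}\operatorname{Tr}\pi([w,f])$ takes both values $\pm1$. We can therefore choose $\pi(f)$ so that $\tau=0$ on the test path.

For an output with a single product $P$, put $C=P^\dagger$. For a split grade of a relator, put $C=(P_-+P_+)^\dagger/(1+\tau)$. For an unused output, put $C=0$. This factorization is exact.

For a relator, $1-\tau\le\frac12\|\pi(r)-I\|^2\le\eta^2/2$. Each of the $n^2$ cells thus contributes either $3$ or
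$$1+2\|C\|^2=3+\frac{2(1-\tau)}{1+\tau}\le3+\eta^2.\qquad\square$$

## 4 Rigidity and Universality of the Floor

Group relations do not express addition directly. They can do so once a subgroup is forced to act by known matrices.

Let $W_M$ be the group of $M\times M$ signed permutation matrices, where $4\mid M$ and $M\ge16$. Let $W_M'$ be the subgroup of those with an even permutation and an even number of minus signs. Write $J=-I\in W_M$, and let $w\in W_M'$ negate the first $M/2$ coordinates. The next two lemmas are proved in Appendix A.

**Lemma 2 (Short Presentation).** *The group $W_M$ has an explicit presentation of length $O(\log^2M)$. If the coordinates are split into consecutive blocks of size $m$, each of the following can be named at additional length $O(\log M)$: the negation of an interval, the exchange of two blocks, and a basic constant acting on one block.*

**Lemma 3 (Low-Dimensional Rigidity).** *Let $N<\binom M2$, and let $\phi:W_M\to\mathrm{PGL}_N(\mathbb K)$ be a homomorphism with $\phi(J)=1\ne\phi(w)$. Then $N=Mh$ for an integer $h$, and in a suitable basis $\phi(x)$ is represented by $x\otimes I_h$ for all $x\in W_M'$. If $\phi$ takes values in $\mathrm{PU}(N)$, the basis can be taken orthonormal.*

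**Lemma 4 (Equations as Relations).** *Given a unitary system of width $m$ and size $k$, put $M=(2k+18)m$. There is an explicit marked presentation $(\Gamma,w)$ of length $(k\log m)^{O(1)}$, extending that of $W_M$ and with $J$ central, such that:*

*(a) Every $\eta$-solution gives an $\eta$-model of dimension $M$ with $\pi(J)=-I$.*

*(b) Let $N<\binom M2$, and let $\phi:\Gamma\to\mathrm{PGL}_N(\mathbb K)$ satisfy $\phi(J)=1\ne\phi(w)$. Then $N\ge M$, and there is an amplified solution for which $\operatorname{diag}(U_1^{-1},U_1,I,\dots,I)$ represents an element of $\phi(\Gamma)$ in a suitable basis. The solution is unitary if $\phi$ takes values in $\mathrm{PU}(N)$.*

*Proof.* Number the blocks from $0$, and let $J_a$ negate block $a$. Let $\sigma_{ab}(X)$ map block $b$ to block $a$ by $X$, map block $a$ to block $b$ by $X^{-1}$, and fix the other blocks. Write $\sigma_{ab}=\sigma_{ab}(I)$. Since $m$ is even, $J_a$, $\sigma_{ab}$ and $\sigma_{ab}(K)$ lie in $W_M'$. Lemma 2 names each of them at length $O(\log M)$.

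Add a generator $D$ with $DJ_aD^{-1}=J_a$ for every $a$. Encode the equations as follows.

- For $U_a=K$, impose $D\sigma_{a0}D^{-1}=\sigma_{a0}(K)$.
- For $U_aU_b=U_c$, impose $D\sigma_{cb}D^{-1}=\varpi D\sigma_{a0}D^{-1}\varpi^{-1}$, where $\varpi=\sigma_{ca}\sigma_{b0}$.
- For a sum equation, label its eight blocks by $\{0,1\}^3$, giving $a_1$ the label $000$. On these blocks, let $\mathsf Z_j$ negate those whose $j$-th bit is $1$, and let $\mathsf X_j$ flip that bit. Both fix the remaining blocks. Put $J_*=J_{a_1}\cdots J_{a_8}$. Add two new generators $F,F'$ with
$$FJ_*F^{-1}=J_*,\qquad F\mathsf Z_jF^{-1}=\mathsf X_j\quad(j=1,2,3),\tag{1}$$
$$F'J_{a_1}F'^{-1}=FJ_{a_1}F^{-1},\qquad F'J_{a_2}F'^{-1}=DFJ_{a_1}F^{-1}D^{-1}.\tag{2}$$

Finally, let $J$ commute with every generator.

**Proof of (b).** Apply Lemma 3, and choose matrices representing the new generators. Each conjugation relation above holds up to a scalar. Both of its sides are involutions, so the scalar is $\pm1$. Both sides have a $(-1)$-eigenspace of dimension at most $8mh<N/2$, so the scalar is $1$.

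Thus $D=\operatorname{diag}(D_0,D_1,\dots)$. Put $U_a=D_aD_0^{-1}$, so that $D\sigma_{ab}D^{-1}=\sigma_{ab}(U_aU_b^{-1})$. This gives the constant and product equations. It also gives the required diagonal matrix as $D\sigma_{10}D^{-1}\sigma_{10}$.

For a sum equation, the projection onto block $a_1$ is $\frac{I-J_*}2\prod_j\frac{I+\mathsf Z_j}2$. By (1),
$$FJ_{a_1}F^{-1}=I-2P,\qquad P=\frac{I-J_*}2\prod_j\frac{I+\mathsf X_j}2.$$
The projection $P$ averages the eight blocks. Since $(I-J_{a_1})(I-J_{a_2})=0$, the relations (2) give $PDP=0$. Hence $\sum_iD_{a_i}=0$, and so $\sum_iU_{a_i}=0$.

**Proof of (a).** Let $W_M$ act by its defining matrices, and take $D=\operatorname{diag}(I,U_1,U_2,\dots)$, padded with identities. Let $F$ be the Walsh–Hadamard transform on its eight blocks. Then $PDP=0$, so $P$ and $DPD^\dagger$ are orthogonal projections of rank $m$ with orthogonal ranges. A unitary $F'$ satisfying (2) therefore exists. Only the product relations can fail, and their errors are $\|U_c-U_aU_b\|_{\rm op}\le\eta$. $\square$

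**Theorem 5 (Universality).** *Given a unitary system of width $m$ and size $k$, and an integer $n$ with $m(k\log m)^{c_2}\le n\le m^2$, one can construct, in time polynomial in $n$, an operation $\delta$ of order $n$ with $(k\log m)^{O(1)}$ outputs such that:*

*(a) If $\delta$ attains the floor, the system has a unitary amplified solution.*

*(b) If the system has an $\eta$-solution with $\eta\le1$, then $\operatorname{gap}(\delta)\le n^2\eta^2$.*

*Proof.* Apply Lemma 1 to the presentation of Lemma 4. Part (b) follows at once.

For (a), (H2) and Lemma 1 give $\phi:\Gamma\to\mathrm U(n)$ with $\phi(w)\ne I$. Restrict to an eigenspace of the central involution $\phi(J)$ on which $\phi(w)\ne I$. Its dimension is at most $m^2<\binom M2$.

We claim that $\phi(w)$ is not scalar there. Let $d_i$ negate coordinate $i$. The elements $d_id_j$ with $i\ne j$ are conjugate and lie in the normal closure of $w$. If $\phi(w)$ were scalar, they would all act by one scalar $\chi$. The identity $d_0d_1=(d_0d_2)(d_1d_2)$ would give $\chi=1$, and hence $\phi(w)=I$. This proves the claim, so Lemma 4(b) applies to the projectivization. $\square$

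It is convenient to allow non-unitary unknowns. A *matrix system* has equations $X_a=K$, $X_aX_b=X_c$ and $X_a+X_b=X_c$, with repeated indices allowed. Some unknowns may be *declared unitary*. Size and amplified solutions are defined as before, except that undeclared unknowns may be singular. Subtraction and halving can be expressed by sum equations.

**Lemma 6 (Bounded Unknowns).** *Given a matrix system of size $k$ and an integer $e\ge0$, there is a unitary system of the same width and of size $O(k+e)$ such that:*

*(a) Each of its amplified solutions gives one of the matrix system, with the declared unknowns among the $U_a$.*

*(b) Each solution of the matrix system in $\mathbb C^{m\times m}$, with declared unknowns unitary and all operator norms at most $2^e$, gives a $0$-solution.*

*Moreover, a further condition $X_a=0$ can be imposed by one product equation, whose error at a solution from (b) is at most $\|X_a\|_{\rm op}$.*

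*Proof.* Product equations supply $I=(-I)(-I)$, negatives, and copies of unknowns. Put $Y_a=2^{-e}X_a$. Define $\epsilon_j=2^{-j}I$ for $j\le e$ by $\epsilon_0+\epsilon_0=I+I$ and $\epsilon_{j+1}+\epsilon_{j+1}=\epsilon_j$. The system becomes a list of equations
$$Y_a+Y_b=Y_c,\qquad Y_aY_b=\epsilon_eY_c,\qquad Y_a=\epsilon_eU,$$
where $U$ is a basic constant or a declared unknown.

Write each $Y_a$ and each $\epsilon_j$ as a sum of two unitary unknowns. Every contraction has this form, by the singular value decomposition. After expansion, each equation is a vanishing sum of four, six or eight signed products. Name these products, and pad with pairs $I,-I$. If $Y_a=U+V$, the further condition is $(-I)U=V$. $\square$

**Theorem 7 (Hardness of Floor Attainment).** *Deciding from its table whether an operation attains the floor is $\exists\mathbb R$-complete.*

*Proof.* Attainment is the solvability of a polynomial-size system of real polynomial equations, so it lies in $\exists\mathbb R$.

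For hardness, we use the $\exists\mathbb R$-complete problem of solving equations $x=1$, $x+y=z$, $xy=1$ with all variables in $[1/2,2]$ (Abrahamsen et al., 2018). For each variable $x$, add a variable $\hat x$ with $2x-1=\hat x^2$. It is then equivalent to seek a solution in $[-2,2]$.

Replace each variable $x$, old or new, by $U_x+U_x^{-1}$, where the $U_x$ are declared unitary and required to commute. A real solution gives a solution by scalar matrices of bounded norm, at every width. Conversely, a common eigenvector of a unitary amplified solution gives a real solution.

Lemma 6 produces a unitary system of polynomial size $k$, independent of $m$. Choose a power of two $m$, polynomial in $k$, with $(k\log m)^{c_2}\le m$. Theorem 5 with $n=m^2$, together with (H3), completes the reduction. $\square$

## 5 Repeated Squaring and the Infimum Gap

An $m\times m$ matrix stores $m^2$ numbers. We now make $m^{2-o(1)}$ of them successive squares of one another, using only $m^{o(1)}$ equations. In an amplified solution, the entries $X_{xy}$ are $h\times h$ blocks. Let $E$ be the projection onto coordinate $0$.

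**Lemma 8 (Squaring Chain).** *Let $m=2^{\kappa^2}$. There are an integer $R$ with $2^{-4\kappa}m^2\le R\le m^2$ and a matrix system of width $m$ and size $2^{O(\kappa)}$, which defines $E$ and includes unknowns $X,Y$, such that:*

*(a) Every amplified solution satisfies $Y_{00}=X_{00}^{2^R}$.*

*(b) For every complex $\xi$ with $|\xi|\le1$, there is a solution in $\mathbb C^{m\times m}$ with $X_{00}=\xi$ and all operator norms at most $2m^2$.*

*Proof.* Put $L=2^\kappa$, and identify each index with its base-$L$ digit vector in $\{0,\dots,L-1\}^\kappa$. Let $\Pi_{i,a}$ project onto the indices whose $i$-th digit is $a$. It is a product of $\kappa$ matrices $(I\pm Z_j)/2$. Also $E=\prod_i\Pi_{i,0}$, and the all-ones matrix is $\mathbf1=\prod_{0\le j<\kappa^2}(I+S^{2^j})$.

**Masks.** Let $\mathcal P_\rho(X)$ retain the entries with $|x-y|^2=\rho$ and set the others to zero. Start from $X^{(0,0)}=X$ and $X^{(0,j)}=0$ for $j\ne0$, and define
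$$X^{(i,j)}=\sum_{a,b=0}^{L-1}\Pi_{i,a}\,X^{(i-1,\,j-(a-b)^2)}\,\Pi_{i,b}.$$
Then $\mathcal P_\rho(X)=X^{(\kappa,\rho)}$. This takes $2^{O(\kappa)}$ equations.

**Entrywise squares.** There are $m^2/2^\kappa$ triples of indices with $x+z=2y$ as digit vectors. The quantity $|x-y|^2$ takes at most $\kappa L^2$ values. So some value $\rho$ occurs for $R\ge2^{-4\kappa}m^2$ of these triples. Call these triples, and their pairs $(x,y)$, *marked*.

By the parallelogram law, $(x,y,z)$ is marked exactly when
$$|x-y|^2=|y-z|^2=\rho,\qquad |x-z|^2=4\rho.$$
Any two members of a marked triple determine the third. Put $\mathbf1_\rho=\mathcal P_\rho(\mathbf1)$, and define
$$X_1=\mathcal P_\rho(X),\quad X_2=\mathcal P_{4\rho}(X_1\mathbf1_\rho),\quad X_3=\mathcal P_\rho(\mathbf1_\rho X_2),\quad X_4=\mathcal P_{4\rho}(X_1X_3).$$
Only marked triples contribute to these masked products. For each marked triple,
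$$(X_2)_{xz}=(X_3)_{yz}=X_{xy},\qquad (X_4)_{xz}=X_{xy}^2.$$
Therefore
$$\Phi(X)=X+\mathcal P_\rho\big((X_4-X_2)\mathbf1_\rho\big)$$
squares the $R$ marked entries of $X$ and preserves the rest.

**Feedback.** Set
$$Y=\Phi(X)S^{-1}(I-E)+S\,\Phi(X)S^{-1}E.$$
This moves each entry of $\Phi(X)$ to the next position in cyclic lexicographic order. Impose $X-EXE=Y-EYE$.

Each entry of $X$ after the first now equals its predecessor, squared if the predecessor is marked. One full pass proves (a). For (b), fill in $X$ by this rule, starting from $\xi$. Every intermediate matrix then has entries of modulus at most $2m$. $\square$

**Theorem 9 (Size of the Gap).**

*(a) For every sufficiently large $n$, some operation of order $n$ with $2^{O(\sqrt{\log n})}$ outputs satisfies*
$$0<\operatorname{gap}(\delta)\le2^{-2^R},\qquad R\ge n^2\,2^{-O(\sqrt{\log n})}.$$

*(b) Every operation of order $n$ with $t$ outputs either attains the floor or has $\operatorname{gap}(\delta)\ge2^{-2^{O(tn^2)}}$.*

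*Proof.* (a) Let $c_3$ be a large constant, and take the largest $\kappa$ with $2^{\kappa^2+c_3\kappa}\le n$. For large $n$, the width $m=2^{\kappa^2}$ satisfies
$$2^{c_3\kappa}m\le n\le m^2,\qquad m\ge n\,2^{-O(\sqrt{\log n})}.\tag{3}$$

Add $2EXE=E$ to the system of Lemma 8. Apply Lemma 6 with $2^e=2m^2$ and the further condition $EYE=0$. The resulting unitary system has size $2^{O(\kappa)}$.

It has no amplified solution, because Lemma 8(a) forces $Y_{00}=2^{-2^R}I_h\ne0$. Taking $\xi=1/2$ gives an $\eta$-solution with $\eta=2^{-2^R}$. By Theorem 5 and (H3),
$$0<\operatorname{gap}(\delta)\le n^2\,2^{-2^{R+1}}\le2^{-2^R}.$$

(b) Suppose that $\delta$ does not attain the floor. We choose a subtable with at most $t$ rows and at most $t$ columns.

If the reduced table is cancellative, choose the reduced table and put $\delta'=\delta$. Otherwise, two nonidentical columns agree in some row, or two nonidentical rows agree in some column. Choose a $2\times2$ subtable showing both the agreement and a disagreement. Duplicate its rows and columns to obtain an operation $\delta'$ of order $n$. In both cases $\operatorname{gap}(\delta')>0$, by (H2) and (H3).

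Consider $n\times n$ matrices that reconstruct the chosen subtable exactly. Let $\mu$ be the infimum of the total amount by which its cells exceed $3$. Restriction and (H1) give $\operatorname{gap}(\delta)\ge\mu$. Duplication gives $n^2\mu\ge\operatorname{gap}(\delta')>0$.

The number $n\mu$ is the infimum of one integer polynomial on the real zero set of another. There are $\nu\le6tn^2$ variables, the degrees are at most six, and the coefficients have $O(\log n)$ bits. By quantifier elimination (Basu et al., 2006, Theorem 14.16), the set of attained values is described by sign conditions on univariate integer polynomials whose coefficients have $2^{O(\nu)}$ bits.

The endpoint $n\mu$ is a root of a nonzero polynomial in this description. Cauchy's bound for nonzero roots gives $\mu\ge2^{-2^{O(\nu)}}$. $\square$

## 6 Finite-Group Realizations

We now run the squaring chain on a root of unity. A finite field containing that root must be enormous. The following lemma, proved in Appendix A, lets us pass from an arbitrary finite group to a simple one, where such a field is available.

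**Lemma 10 (Normal Generation).** *Let $(\Gamma,w)$ have length $\ell$ and a $0$-model $\pi$. One can add generators and relators of total length $O(\ell)$ so that the new group is the normal closure of $w$ and $\pi\oplus\bar\pi$ extends to a $0$-model of it.*

We also use two published results.

**(S)** Every nonabelian finite simple group $G$ that is not alternating embeds in some $\mathrm{PGL}_N(\mathbb F_q)$ with $\log|G|\ge c_4N^2\log q$, where $c_4>0$. This follows from the classification and the order formulas (Kleidman and Liebeck, 1990, Chapter 5). Use the natural module for classical groups and a module of bounded dimension for the others.

**(P)** Assume GRH. Consider integer polynomials in $\nu$ variables, of degree at most $d$ with $d\ge\nu$, each with absolute coefficient sum at most $H$. If they have a common complex zero, then they have a common zero in $\mathbb F_p$ for at least
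$$d^{-O(\nu)}\frac{x}{\log x}-\sqrt x\,\log(Hx)$$
primes $p\le x$ (Bürgisser, 2000).

**Theorem 11 (Size of the Group).**

*(a) For every sufficiently large $n$, some floor-attaining operation of order $n$ with $2^{O(\sqrt{\log n})}$ outputs satisfies*
$$\log g(\delta)\ge n^4\,2^{-O(\sqrt{\log n})}.$$

*(b) Under GRH, every floor-attaining operation of order $n\ge2$ with $t$ outputs satisfies $\log g(\delta)=O(\sqrt t\,n^4\log n)$.*

*Proof of (a).* **Construction.** Choose $\kappa$ and $m$ as in (3), with $c_3$ large enough. To the system of Lemma 8 add
$$EYE=-E,\qquad U_1=I-E+EXE,$$
with $U_1$ declared unitary. The choice $\xi=\exp(i\pi/2^R)$ gives a solution. In every amplified solution, $U_1^{2^R}=(I-2E)\otimes I_h$, so $U_1$ has order exactly $2^{R+1}$.

Lemmas 6 and 4 give a marked presentation $(\Gamma,w)$ with a $0$-model of dimension $M=2^{O(\kappa)}m$. Add a generator $\theta$ with
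$$\theta^{2^j}=w,\qquad j=\lceil4\log M\rceil.$$
The model extends by taking a unitary root of $\pi(w)$. Apply Lemma 10, and let $J$ commute with all new generators. These last relations hold in the model because $J$ acts as $-I$.

The resulting presentation $\Gamma^+$ has length $2^{O(\kappa)}$ and a $0$-model of dimension $2M$. Lemma 1 turns it into a floor-attaining operation $\delta$ of order $n$.

**Passing to a simple group.** Suppose that $\delta$ is realized in a finite group $G$. By Lemma 1(a), $G$ contains a nontrivial image of $\Gamma^+$. Let $G_0$ be a simple quotient of that image.

Since $w$ normally generates $\Gamma^+$, it survives in $G_0$. Since $w$ is a product of commutators in $W_M$, the group $G_0$ is nonabelian. The central element $J$ therefore dies in $G_0$. The image of $\theta$ has order $2^{j+1}>M^4$.

We show that $\log|G_0|=\Omega(m^2R)$. As $R\le m^2$, a bound $\Omega(M^4)$ suffices.

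If $G_0$ is alternating, then $\theta$ has a cycle longer than $M^4$, and $\log|G_0|\ge M^4$. Otherwise, embed $G_0$ in $\mathrm{PGL}_N(\mathbb F_q)$ by (S). If $N\ge\binom M2$, then $\log|G_0|=\Omega(M^4)$. So assume $N<\binom M2$.

**Forcing a large field.** Conjugation on matrices embeds $\mathrm{PGL}_N(\mathbb F_q)$ in $\mathrm{GL}_{N^2}(\mathbb F_q)$. If $q$ were even, every element of $2$-power order would be unipotent, and so of order less than $2N^2<M^4$. The element $\theta$ excludes this.

Thus $q$ is odd, and Lemma 4(b) applies over $\overline{\mathbb F}_q$. It shows that $N\ge M$ and that $G_0$ has an element of order $2^{R+1}$. In $\mathrm{GL}_{N^2}(\mathbb F_q)$ this element is semisimple. It therefore has an eigenvalue of order $2^{R+1}$ in some field $\mathbb F_{q^i}$ with $i\le N^2$.

For odd $q$, the largest power of two dividing $q^i-1$ is at most $iq^2$. Hence $2^{R+1}\le N^2q^2$, and $\log q\ge R/4$ for large $n$. Now (S) gives $\log|G_0|\ge c_4M^2R/4$.

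In every case $\log|G|=\Omega(m^2R)=\Omega(2^{-4\kappa}m^4)$, and (3) completes the proof. $\square$

*Proof of (b).* We first reduce to $O(\sqrt t)$ generators. Let $\mathcal A,\mathcal B\subset\mathrm U(n)$ be the images of $\alpha,\beta$ in (H2), so that $|\mathcal A\mathcal B|=t$.

Starting from singletons, alternately enlarge subsets $\mathcal A_0$ and $\mathcal B_0$ by one element, keeping all products in $\mathcal A_0\mathcal B_0$ distinct. Stop at the first failure. Then $|\mathcal A_0|+|\mathcal B_0|\le2\sqrt t+1$. By symmetry, assume that $\mathcal A_0$ could not be enlarged. This gives
$$\mathcal A\subseteq\mathcal A_0\mathcal B_0\mathcal B_0^{-1}.$$

Join $b,b'\in\mathcal B$ if $\mathcal Ab\cap\mathcal Ab'\ne\emptyset$. Choose a base point $y_j$ in each of the at most $n$ components. Every output belongs to a single component. For $b$ in component $j$, the assignment
$$a\mapsto(a,0),\qquad b\mapsto(by_j^{-1},j),\qquad ab\mapsto(aby_j^{-1},j)$$
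is therefore a realization in $\mathrm U(n)\times\mathbb Z_n$. Its matrix parts are words of length $O(n)$ in $\mathcal A_0\cup\mathcal B_0$ and their inverses. Distinct outputs in one component remain orthogonal.

Treat the entries of these generators and their inverses as unknowns. Impose the inverse relations and the product identities of the table. For the words $P,P'$ of distinct outputs in one component, require the unnormalized trace of $P^{-1}P'$ to vanish. Add an unknown $z$ with $nz=1$.

This system has a complex solution. It has $\nu=O(\sqrt t\,n^2)$ variables, degree $O(n)$, and coefficient sums $n^{O(n)}$. By (P), it has a solution in $\mathbb F_p$ for a prime with $\log p=O(\nu\log n)$.

Since $p\nmid n$, the trace conditions keep distinct outputs distinct. So $\delta$ is realized in $\mathrm{GL}_n(\mathbb F_p)\times\mathbb Z_n$, a group of order at most $np^{n^2}$. $\square$

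## 7 Conclusion

Among operations with $n^{o(1)}$ outputs, the worst positive gap is $2^{-2^{n^{2+o(1)}}}$. Under GRH, the worst order of a smallest realizing group at the floor is $2^{n^{4+o(1)}}$. The compactness and residual-finiteness arguments of HHJ thus cannot be replaced by polynomial estimates. Their unitary criterion cannot be replaced by a polynomial-time test unless $\mathrm P=\exists\mathbb R$.

**Broader ML Implications.** For quasigroups, the floor certifies a compact group description. For general operations, indexing one element of the smallest realizing group can take $n^{4-o(1)}$ bits, whereas the whole table takes $n^2\lceil\log n\rceil$. Numerical proximity to the floor is also weak evidence of attainment, since the two values can agree to exponentially many digits.

**Limitations and Future Work.** Without a restriction on the number of outputs, the exponent for the gap lies between $2$ and $3$. The exponent for the group is at least $4$ and, under GRH, at most $9/2$. We do not close these intervals. Only Theorem 11(b) assumes GRH, and only Theorem 11(a) uses the classification of finite simple groups. The constructions are asymptotic and say nothing about small orders. Finally, our tables have short descriptions as programs, so the question of HHJ on description length remains open for codes that do not index the elements of a realizing group.

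## Appendix A: Deferred Proofs

**Proof of Lemma 2: Short Presentation.** Use generators $s,\omega,d$, standing for the transposition $(0\ 1)$, the cycle $i\mapsto i+1$, and the negation of coordinate $0$. In any group,
$$\prod_{i=0}^{j-1}\omega^{ia}x\omega^{-ia}=(x\omega^a)^j\omega^{-ja}.\tag{4}$$
A product of at most $M$ equally spaced translates of a named element therefore costs length $O(\log M)$.

Put $s_i=\omega^is\omega^{-i}$ and $s_{[i,j]}=s_i\cdots s_j$. Impose
$$s^2=(s_0s_1)^3=[s_0,s_2]=1,\qquad \omega=s_{[0,M-2]},$$
$$d^2=(ds_0)^4=[d,s_1]=[d,s_{[1,M-2]}]=1.$$
For each power of two $j$ with $2\le j<M-2$, put $j'=\min(2j,M-2)$ and impose $[s_0,s_{[j,j']}]=1$. These relations hold in $W_M$ and have total length $O(\log^2M)$.

Suppose inductively that $s_0$ commutes with $s_2,\dots,s_j$. Conjugating by powers of $\omega$ shows that $s_j,\dots,s_{j'}$ satisfy the Coxeter relations of a symmetric group. That group is generated by $s_j$ and $s_{[j,j']}$, so $s_0$ commutes with all of it.

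Hence $s_0,\dots,s_{M-2}$ satisfy all the Coxeter relations. Likewise, $d$ commutes with $s_1,\dots,s_{M-2}$. We have recovered the Coxeter presentation of $W_M$.

By (4), interval negations and interval cycles cost $O(\log M)$. So does any transposition, being the conjugate of some $s_i$ by an interval cycle or its inverse. Applying (4) once more gives the block exchanges and the matrices $Z_j$ on a block. $\square$

**Proof of Lemma 3: Low-Dimensional Rigidity.** We repeatedly use that a perfect group has no nontrivial homomorphism to $\mathbb K^\times$.

Let $d_i$ negate coordinate $i$, and lift $\phi(d_0)$ to a matrix $\tilde d_0$ with $\tilde d_0^2=I$. The stabilizer $\mathrm{Alt}(M-1)$ conjugates $\tilde d_0$ to scalar multiples of itself, and so fixes it. Conjugation by $\mathrm{Alt}(M)$ therefore defines lifts $\tilde d_i$ and permutes them.

By double transitivity, these lifts either all commute or all anticommute. In the second case they generate a Clifford algebra, which forces $N\ge2^{M/2}>\binom M2$. So they commute.

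For a set $T$ of coordinates, let $V_T$ be the joint eigenspace on which $\tilde d_i=-1$ exactly for $i\in T$. Its dimension depends only on $|T|$. Since $N<\binom M2$, only the sizes $0,1,M-1,M$ can occur.

As $\phi(J)=1$, the product $\prod_i\tilde d_i$ is scalar, so the sizes that occur have equal parity. Even parity would give $\phi(w)=1$. Hence
$$\mathbb K^N=\bigoplus_iV_i,\qquad V_i=V_{\{i\}}\oplus V_{\{i\}^c},\qquad \dim V_i=h=N/M.$$
The product of the $\tilde d_j$ over an even set $T$ negates exactly the $V_i$ with $i\in T$. So the even sign changes act as claimed.

For $j\ge9$, a faithful projective representation of $\mathrm{Alt}(j)$ over any field has dimension at least $j-2$ (Kleidman and Liebeck, 1990, Proposition 5.3.7). Since $h<M-3$, the stabilizer of $i$ acts on $V_i$ by scalars.

A lift of a $3$-cycle thus acts by a scalar on each $V_i$ that it preserves. These scalars agree, because the perfect group $\mathrm{Alt}(M-3)$ commutes with the lift and permutes those spaces transitively. Normalize the lift so that the scalar is $1$.

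The cycles $x_i=(0\ 1\ i)$ generate $\mathrm{Alt}(M)$, with Carmichael's defining relators $x_i^3$ and $(x_ix_j)^2$ for $i\ne j$. Each lifted relator is a scalar matrix that fixes some $V_l$ pointwise, so it equals $I$. We obtain a linear action of $\mathrm{Alt}(M)$, in which the perfect stabilizer of $0$ acts trivially on $V_0$.

Transporting a basis of $V_0$ to the other $V_i$ gives the required basis. In the unitary case, all lifts can be taken unitary and the $V_i$ are orthogonal, so an orthonormal basis of $V_0$ gives an orthonormal basis. $\square$

**Proof of Lemma 10: Normal Generation.** For each generator $x$, add six generators $y_i,y_i'$ with $i=1,2,3$. Put $y_0=y_0'=w$, and impose
$$y_i^2=y_i'^2=(y_{i-1}y_i)^3=(y_{i-1}'y_i')^3=1,\qquad x=y_3y_3'.$$
Killing $w$ kills each $y_i$ and $y_i'$ in turn, and then $x$. So $w$ normally generates the new group.

The matrix $\pi(x)\oplus\overline{\pi(x)}$ is unitarily conjugate to
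$$\begin{pmatrix}\Lambda&0\\0&\Lambda^{-1}\end{pmatrix}=\begin{pmatrix}0&\Lambda\\\Lambda^{-1}&0\end{pmatrix}\begin{pmatrix}0&I\\I&0\end{pmatrix},$$
a product of two unitary involutions of trace zero. These give the values of $y_3$ and $y_3'$. It remains to join any two such involutions in three steps, with consecutive products of order three.

By Jordan's lemma, two unitary involutions decompose simultaneously into irreducible blocks of size one or two. Since both traces vanish, the blocks of size one can be paired with opposite signs. It therefore suffices to treat $2\times2$ involutions of trace zero.

These form the unit sphere in $\mathbb R^3$, and two of them at angle $2\pi/3$ have a product of order three. One step of that length along a great circle towards the target ends within $2\pi/3$ of it. Two points at distance at most $2\pi/3$ have a point at distance $\pi/3$ from both. Its antipode is at distance $2\pi/3$ from both, which supplies the remaining two steps. $\square$
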